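# Barely Faithful: A Quantitative Perspective on d-Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based causal discovery learns a Bayesian network from conditional independence tests. Its standard guarantees assume *strong faithfulness*: every dependence allowed by the graph exceeds a margin $\lambda$. The fraction of parameters violating this assumption has been bounded for special families of models, but matching bounds for general graphs have been missing. We study this problem for categorical networks with $k$ states per variable. We first show that one combinatorial quantity, the *depth* of a d-connection, controls its conditional mutual information from above and below, whatever the size and degrees of the graph. **We then prove that, as $k$ grows, the volume of violating parameters jumps from zero to one at $\lambda=N/(2k^{\delta})$, where the integers $\delta$ and $N$ are read off the graph.** This holds for every directed acyclic graph in which some node has two neighbours. For fixed $k$ and tests of bounded order, we locate the transition on every $p$-node graph without isolated nodes at $\exp(-\Theta(\text{depth}+\log p))$. When tests of all orders count, a polynomial margin on bounded-degree graphs is atypical unless the treewidth is logarithmic.

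## 1 Introduction

Bayesian networks are a standard language for causal structure. Algorithms such as PC [1] learn them by matching the conditional independences in the data to the d-separations of a graph. This requires *faithfulness*: the distribution must have no independences beyond those that the graph forces. For categorical variables, Meek [2] proved that the unfaithful parameters have Lebesgue measure zero.

A finite sample cannot distinguish a very weak dependence from none, so faithfulness alone does not give uniform consistency [3]. The usual remedy is to assume a margin [4, 5]. The excluded parameters then form a thickening of a null set, which can be large.

Uhler, Raskutti, Bühlmann and Yu [6] posed the problem of measuring this set. For linear Gaussian models, they gave lower bounds for trees, cycles and a bipartite family, and a general upper bound with unspecified constants and exponent. Lin et al. [7] studied small margins on fixed Gaussian graphs. For categorical data, Klimova, Uhler and Rudas [8] bounded related volumes for the interaction parameters of log-linear models. To our knowledge, the basic question has remained open: *given an arbitrary graph, at what margin does strong faithfulness stop being typical?*

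We address this question for categorical networks. Two effects have to be controlled: unobserved variables dilute a dependence, and different paths can cancel. We show that dilution sets the scale, and we bound the probability of cancellation below that scale.

We make three contributions.

- We define the depth of a d-connection and prove two-sided bounds on its strength, for every graph and alphabet size. This is a quantitative form of Meek's theorem.
- For large alphabets, we find the sharp threshold for strong faithfulness, including its leading constant.
- For fixed alphabets and large graphs, we find the threshold for tests of bounded order, up to constants in the exponent. For tests of all orders, we give bounds that match on chains, complete graphs and bounded-degree expanders, among others.

Section 2 sets up the model. Section 3 treats a single dependence, Section 4 gives the volume thresholds, and Section 5 works through examples. Proofs are in Appendix B and related work is in Appendix C.

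## 2 Framework and assumptions

Let $G$ be a directed acyclic graph (DAG) on a set $V$ of $p$ nodes, with at least one edge. Each variable $X_v$ has $k\ge2$ states. The *family* of $v$ is $\mathrm{fam}(v)=\{v\}\cup\mathrm{pa}(v)$, and $\mathrm{fam}(F)=\bigcup_{v\in F}\mathrm{fam}(v)$. The *moral graph* joins two nodes whenever they share a family. Tables $\theta=(\theta_v)$ define the law
$$P_\theta(x)=\prod_{v\in V}\theta_v(x_v\mid x_{\mathrm{pa}(v)}).$$

**Assumption 2.1.** (Uniform tables) All rows $\theta_v(\cdot\mid x_{\mathrm{pa}(v)})$ are independent and uniform on the probability simplex.

Thus $\mathbb P$ and $\mathbb E$ refer to normalized Lebesgue measure on the parameter space, the measure in Meek's theorem.

A *query* $\tau=(i,j,S)$ consists of distinct nodes $i,j$ and a set $S$ containing neither. Its *order* is $|S|$. It is *active* if $i$ and $j$ are d-connected given $S$. This means that some path between them has no non-collider in $S$, while each of its colliders is in $S$ or has a descendant there. The nodes in $O=\{i,j\}\cup S$ are *observed*, and the rest are *hidden*.

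We measure strength by $I_\tau=I(X_i;X_j\mid X_S)$, in nats. This is the categorical counterpart of partial correlation, since for Gaussians it equals $-\frac12\log(1-\mathrm{corr}^2)$.

**Definition 2.1.** (Margin and unfaithful volume) For $0\le q\le\infty$, set
$$\lambda_q(\theta)=\min\{I_\tau:\tau\text{ active},\ |S|\le q\},\qquad U_q(\lambda)=\mathbb P(\lambda_q\le\lambda).$$
The parameter $\theta$ is *$\lambda$-strongly faithful* if $\lambda_\infty(\theta)>\lambda$.

A dependence has to be carried by some collection of tables. We charge that collection for every hidden variable it mentions.

**Definition 2.2.** (Cost and depth) For $F\subseteq V$, let $G_F$ retain only the edges pointing into $F$. The *cost* of $F$ is $h(F)=|\mathrm{fam}(F)\setminus O|$. The *depth* of an active query is
$$\delta_\tau=\min\{h(F):\tau\text{ is active in }G_F\}.$$
We write $\delta_q$ for the largest depth of an active query of order at most $q$.

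For example, the two ends of a directed chain have depth equal to the number of nodes between them. A node with $d$ parents and one of those parents have depth $d-1$ when $S=\emptyset$.

The leading constant will count the cheapest ways to carry a dependence.

**Definition 2.3.** (Clusters and bridges) Fix an active query $\tau$.

- (**Closed sets**) A set $F$ is *closed* if each hidden node of $F$ has a child in $F$.
- (**Clusters**) Join two nodes of $F$ if their families share a hidden node. The resulting components are the *clusters* of $F$.
- (**Bridges**) A *bridge* is a closed set $F$ that forms a single cluster and has $i,j\in\mathrm{fam}(F)$. Let $N_\tau$ be the number of bridges of cost $\delta_\tau$.

Lemma B.2 shows that $\delta_\tau$ is exactly the least cost of a bridge, so $N_\tau\ge1$.

## 3 Moment bounds for a single conditional dependence

Our first result bounds the strength of a query in both directions. Its proof is in Appendices B.2 and B.3.

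**Theorem 1.** (Depth controls strength) There is an absolute constant $C$ such that, for every DAG, every $k\ge2$ and every active query $\tau=(i,j,S)$ of depth $\delta$,
$$\mathbb E\,I_\tau^{1/8}\le(2k)^{|S|+3}\Big(\frac2{k+1}\Big)^{\delta/8},\tag{1}$$
$$\mathbb E\,I_\tau^{-1/8}\le C^{\delta+|S|+1}\,k^{\delta/8}.\tag{2}$$

Neither bound involves the number of nodes, the degrees, or the number of connecting paths. By (1), parallel paths cannot offset the exponential loss caused by depth, even for binary variables. By (2) and Markov's inequality,
$$\mathbb P(I_\tau\le\lambda)\le C^{\delta+|S|+1}(\lambda k^\delta)^{1/8}.\tag{3}$$
Letting $\lambda\to0$ recovers Meek's null-set theorem in this setting. For fixed $k$ and $|S|$, the two bounds give $\log(1/I_\tau)=\Theta(\delta)$ with probability tending to one as $\delta\to\infty$.

## 4 A volume perspective on strong faithfulness

We now pass from one query to all of them. Fix a graph in which some node has two neighbours. Such a graph either has a node with two parents or is a forest containing a two-edge chain or fork. In both cases $\delta_\infty\ge1$. Put
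$$N(G)=\min\{N_\tau:\delta_\tau=\delta_\infty\}.$$
The next theorem is proved in Appendix B.4.

**Theorem 2.** (Sharp threshold) Fix such a DAG and let $k\to\infty$. Every active query with $\delta_\tau\ge1$ satisfies
$$k^{\delta_\tau}I_\tau\longrightarrow N_\tau/2\quad\text{in probability}.$$
Moreover,
$$U_\infty\big(xk^{-\delta_\infty}\big)\longrightarrow\begin{cases}0,&0<x<N(G)/2,\\ 1,&x>N(G)/2.\end{cases}$$

Thus most networks on a given graph have asymptotically the same margin, and that margin can be computed from the graph alone.

High-dimensional causal discovery calls for the opposite limit, in which $k$ is fixed and the graph grows. We begin with tests of bounded order, the ones that PC needs on graphs of bounded degree. The remaining two theorems are proved in Appendix B.5.

**Theorem 3.** (Threshold on large graphs) Fix $k\ge2$ and $q<\infty$. There are constants $0<c<C$, depending only on $k$ and $q$, with the following property. For any DAG on $p$ nodes without isolated nodes, put $D=\delta_q+\log p$. Then, uniformly over these graphs as $p\to\infty$,
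$$U_q(e^{-CD})\to0,\qquad U_q(e^{-cD})\to1.$$

Consequently, some inverse-polynomial margin is typical for these tests **if and only if** $\delta_q=O(\log p)$. The negative half of the theorem also applies to full strong faithfulness, since $\lambda_\infty\le\lambda_q$. Large conditioning sets create a further obstruction.

**Theorem 4.** (Tests of all orders)

- (a) For every DAG and every $k\ge 2$, we have $U_\infty(\lambda)\le C^p(\lambda k^{\delta_\infty})^{1/8}$, with $C$ absolute.
- (b) Suppose $G$ has maximum degree at most $\Delta$ and its moral graph has an induced path with $\ell\ge1$ edges. Then $U_\infty(Ce^{-c\ell})\ge1-e^{-\ell/8}$, where $c,C>0$ depend only on $k$ and $\Delta$. Such a path exists with $\ell=\Omega(\mathrm{tw}/\Delta^2)$, where $\mathrm{tw}$ is the treewidth of the skeleton of $G$.

Since $\delta_\infty\le p-2$, part (a) shows that the typical margin for fixed $k$ is never below $e^{-O(p)}$. Part (b) shows that bounded-degree graphs of linear treewidth attain this order. On bounded-degree graphs of superlogarithmic treewidth, every inverse-polynomial margin fails for all but a vanishing fraction of parameters.

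## 5 Examples

Each graph below has $\delta_\infty=\delta_0=p-2$, for $p\ge3$.

| Graph | $N(G)$ | Margin as $k\to\infty$ |
|---|---|---|
| Directed chain | $1$ | $\frac12k^{-(p-2)}$ |
| Source $\to$ $p-2$ middle nodes $\to$ sink | $2^{p-2}-1$ | $\frac12(2^{p-2}-1)k^{-(p-2)}$ |
| Complete DAG | $2^{p-2}$ | $\frac12(2/k)^{p-2}$ |

In each case the minimum defining $N(G)$ is attained by the source and the sink, with $S=\emptyset$. A bridge consists of the sink and a set of intermediate nodes. That set must be everything in the first row, is any nonempty set in the second, and is arbitrary in the third. The first and third rows show that both bases in Theorem 1, namely $1/k$ and approximately $2/k$, occur.

For fixed $k$, Theorems 3 and 4 give margin $e^{-\Theta(p)}$ for all three families. They give the same margin for every acyclic orientation of a bounded-degree expander. A balanced binary tree directed away from its root has $\delta_q=\Theta(\log p)$, so its bounded-order margin is $p^{-\Theta(1)}$.

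## 6 Conclusion and discussions

The d-separation criterion decides whether a dependence is generically present. Depth determines how strong it typically is, and so locates the margin at which strong faithfulness fails.

**Current limitations.** (1) For fixed $k$ and tests of unbounded order, our bounds do not match on every graph. (2) The exponent $1/8$ and the constants in Theorem 3 are not optimized. (3) We assume a common alphabet size and make no claim about Gaussian models. (4) Strong faithfulness is only a sufficient condition, so its failure does not by itself show that an algorithm fails.

**Future work.** (1) It would be interesting to decide whether $\log(1/\lambda_\infty)=\Theta(\delta_\infty+\log p)$ on all bounded-degree graphs without isolated nodes. (2) Sparse Dirichlet priors favour nearly deterministic tables and may lead to a different notion of depth.

# Appendix

## A Glossary

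| Symbol | Meaning |
|---|---|
| $o$, $\delta$, $I$ | Number of observed nodes, depth and strength of the current query |
| $x_O=(a,b,s)$ | Values of $(X_i,X_j,X_S)$ |
| $\operatorname{avg}$ | Uniform average over states, as opposed to $\mathbb E$ over tables |
| $r=k^oP_\theta(x_O)$ | Observed density relative to the uniform law |
| $r_{iS},\ r_{jS},\ r_S$ | Averages of $r$ over $b$, over $a$, and over both |
| $\hat r=r_{iS}r_{jS}/r_S$ | Conditionally independent version of $r$ |
| $\zeta_v=k\theta_v-1$ | Centered table, a function of $x_{\mathrm{fam}(v)}$ |
| $\sigma^2$ | $(k-1)/(k+1)$, the variance of an entry of $\zeta_v$ |
| $\rho$ | $(1+\sigma^2)/k=2/(k+1)$ |

## B Proof of Theorems

### B.1 Expansion and switching

Fix an active query. All table entries are positive almost surely. The entries of $\zeta_v$ have mean zero, each row sums to zero, and
$$\mathbb E\,\zeta_v(x)\zeta_v(x')=\frac{k}{k+1}\,\mathbf 1\{x_{\mathrm{pa}(v)}=x'_{\mathrm{pa}(v)}\}\Big(\mathbf 1\{x_v=x_v'\}-\frac1k\Big).\tag{4}$$
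Expanding $\prod_v(1+\zeta_v)$ gives
$$r=\sum_{F\subseteq V}T_F,\qquad T_F(x_O)=\operatorname*{avg}_{x_{V\setminus O}}\prod_{v\in F}\zeta_v(x).$$
Each $T_F$ factorizes over the clusters of $F$. We detect dependence through the minors
$$Q=r(a,b,s)\,r(a',b',s)-r(a,b',s)\,r(a',b,s).$$
A minor vanishes identically if $a=a'$ or $b=b'$. By relabelling states, all other minors have the same law.

**Lemma B.1.** (Second moments) If $F$ is not closed, then $T_F=0$. Terms with different $F$ are orthogonal under $\mathbb E$, at any arguments. If $F$ is closed, then $\mathbb E\,T_F^2=\sigma^{2|F|}k^{-h(F)}$.

*Proof.* If a hidden $u\in F$ has no child in $F$, averaging over $x_u$ gives zero. Orthogonality holds because the tables are independent and centered.

If $F$ is closed, each hidden node of $\mathrm{fam}(F)$ is a parent of a node in $F$. By (4), the $k^{h(F)}$ products averaged in $T_F$ are therefore orthogonal. Each has second moment $\sigma^{2|F|}$. ∎

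**Lemma B.2.** (Cheapest bridges) Every bridge has cost at least $\delta$. Some bridge $F$ of cost $\delta$ admits a tree on the vertex set $F$ whose edges carry distinct hidden nodes as labels, with the label of $\{v,v'\}$ lying in $\mathrm{fam}(v)\cap\mathrm{fam}(v')$.

*Proof.* We use the moralization criterion [9]: a query is active exactly when $i$ and $j$ are joined by a path avoiding $S$ in the moral graph of the subgraph induced by $O$ and its ancestors.

If $F$ is a bridge, closedness puts $\mathrm{fam}(F)$ inside this ancestral set in $G_F$. The families of $F$ are cliques that connect $i$ to $j$ through hidden nodes. Hence the query is active in $G_F$, and $h(F)\ge\delta$.

The second claim uses a classical rerouting argument [10, 2]. Let $F^*$ attain the minimum in Definition 2.2. In $G_{F^*}$, take a d-connecting path with the fewest colliders. From each collider choose a directed *tail* to $S$, stopped at its first node in $S$.

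Suppose the tail of a collider $u$ returns to the path, first at $z\ne u$. Replace the segment between $u$ and $z$ by that part of the tail. The new path is d-connecting, and $u$ is no longer a collider. If $z$ becomes a new collider, the deleted segment left $z$ along an outgoing edge. By acyclicity that segment was not directed from $z$ to $u$, so it had an interior collider. In every case the number of colliders drops, which is a contradiction.

If two tails meet, reroute through the first node of one that lies on the other. This replaces at least two colliders by one, again a contradiction. Thus the tails are disjoint and meet the path only at their starting points.

Let $H$ be the union of the path and the tails, and let $F\subseteq F^*$ be the set of nodes with an incoming edge in $H$. Then $F$ is closed, $i,j\in\mathrm{fam}(F)$, and $h(F)\le\delta$.

Consider the families of the nodes of $F$ within $H$. Each observed node of $H$ lies in exactly one of them, and each hidden node of $H$ lies in exactly two. Since $H$ is connected, its hidden nodes are the edges of a connected multigraph on $F$. So $F$ is a bridge, its cost is $\delta$, and any spanning tree of this multigraph has the required labels. ∎

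Call a pair $(F,F')$ of closed sets *linked* if some cluster of $F\cup F'$ is a bridge. By Lemma B.2, linked pairs satisfy
$$h(F)+h(F')\ge h(F\cup F')\ge\delta.\tag{5}$$
The other pairs cancel, by an exchange in the spirit of the switching lemma for Ising models [11].

**Lemma B.3.** (Switching) For an unlinked pair, let $J$ be the union of the clusters $L$ of $F\cup F'$ with $j\in\mathrm{fam}(L)$. Set
$$\tilde F=(F\setminus J)\cup(F'\cap J),\qquad \tilde F'=(F'\setminus J)\cup(F\cap J).$$
This is an involution on unlinked pairs. It preserves $h(F)+h(F')$, and
$$T_F(a,b,s)\,T_{F'}(a',b',s)=T_{\tilde F}(a,b',s)\,T_{\tilde F'}(a',b,s).$$

*Proof.* The union $F\cup F'$ is unchanged, and hence so is $J$. A hidden node of the union shares a cluster with its children in the union. Therefore the clusters and the new sets are closed.

Families inside and outside $J$ share no hidden node, so costs add and terms factorize across $J$. Factors outside $J$ do not involve $x_j$. Factors inside $J$ do not involve $x_i$, because the pair is unlinked. Regrouping the four factors proves the identity. ∎

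### B.2 Proof of the upper bound in Theorem 1

Put $r_m=\sum_{h(F)=m}T_F$. To sum the variances in Lemma B.1, mark each node independently with probability $\sigma^2/(1+\sigma^2)$. Let $\mathbf F$ be the set of nodes with a fully marked directed path, possibly of length zero, to $O$.

For closed $F$, the event $\mathbf F=F$ says exactly that $F$ is marked and the rest of $O\cup\mathrm{fam}(F)$ is unmarked. Its probability is $\sigma^{2|F|}(1+\sigma^2)^{-o-h(F)}$. Writing $\pi_m$ for the probability that $h(\mathbf F)=m$, we obtain
$$\mathbb E\,r_m^2=(1+\sigma^2)^o\rho^m\pi_m\le2^o\rho^m\pi_m,\qquad \sum_m\pi_m=1.$$

Expand $Q$ in the $r_m$. By (5) and Lemma B.3, the terms of total cost below $\delta$ cancel. Two applications of Cauchy–Schwarz, together with $\rho\le2/3$, give
$$\mathbb E|Q|\le2^{o+1}\sum_{n\ge\delta}\rho^{n/2}\sum_{m+m'=n}\sqrt{\pi_m\pi_{m'}}\le11\cdot2^o\rho^{\delta/2}.$$
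There are $k^{o+2}$ minors, so $\mathbb E\max|Q|\le11k^2(2k)^o\rho^{\delta/2}$.

Next, $r-\hat r=r_S^{-1}\operatorname{avg}_{a',b'}Q$. Relative entropy is at most chi-squared divergence, so
$$I\le\operatorname{avg}\frac{(r-\hat r)^2}{\hat r}\le\frac{\max Q^2}{(\min r)^3}.$$

For fixed $x_O$, the product of the hidden nodes' tables is a probability distribution on hidden configurations. Under this distribution, $r(x_O)$ is the mean of $\prod_{v\in O}k\theta_v$. Each entry of $k\theta_v$ has density at most one, so its moment of order $-1/2$ is at most $2$. Jensen's inequality and independence give $\mathbb E\,r^{-1/2}\le2^o$. Summing over $x_O$ gives $\mathbb E(\min r)^{-1/2}\le(2k)^o$.

Finally, by Hölder's inequality,
$$\mathbb E\,I^{1/8}\le\big(\mathbb E\max|Q|\big)^{1/4}\big(\mathbb E(\min r)^{-1/2}\big)^{3/4}\le(2k)^{o+1}\rho^{\delta/8}.$$
This is (1). ∎

### B.3 Proof of the lower bound in Theorem 1

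In this subsection $C$ denotes an absolute constant that may change between occurrences. We use two published facts about a log-concave random vector $Z$.

- [12, Theorem 8] In any dimension, a polynomial $g$ of degree at most four with $\mathbb E|g(Z)|>0$ satisfies $\mathbb P\big(|g(Z)|\le t\,\mathbb E|g(Z)|\big)\le Ct^{1/4}$.
- [13, Section 5] If $Z$ is centered and isotropic in $\mathbb R^n$, its density is at least $2^{-8n}$ on the ball of radius $1/9$ about zero. Also, $\mathbb E\|Z\|^4$ is bounded in terms of $n$.

**Lemma B.4.** (Polynomial comparisons) Let $Z$ be log-concave.

- (a) If $g\ge0$ is a polynomial of degree at most four, then $\mathbb E\,g(Z)^{-1/8}\le C(\mathbb E\,g(Z))^{-1/8}$.
- (b) If $Z\in\mathbb R^4$ is centered and $g$ has degree at most two, then $\mathbb E\,g(tZ)^2\le C\,\mathbb E\,g(Z)^2$ for $0\le t\le1$.

*Proof.* Integrating the first fact gives (a). For (b), restrict to the span of the support and make $Z$ isotropic by a linear map. The density bound shows that $\mathbb E\,g(Z)^2$ controls the squared coefficients of $g$. The moment bound shows that these control $\mathbb E\,g(tZ)^2$. ∎

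**Step 1: reduction to one minor.** The minors of $\hat r$ vanish, and both $r$ and $\hat r$ average to $r_S$ over $(a,b)$. Hence
$$\operatorname*{avg}_{a,b,a',b'}|Q|\le4r_S\operatorname*{avg}_{a,b}|r-\hat r|.$$
Using Cauchy–Schwarz, $\operatorname{avg}r_S=1$ and Pinsker's inequality,
$$\big(\operatorname{avg}|Q|^{1/2}\big)^2\le\operatorname{avg}\big(|Q|/r_S\big)\le4\sqrt{2I}.$$
At least a quarter of the minors have $a\ne a'$ and $b\ne b'$. By Jensen's inequality and symmetry, any one of them satisfies
$$\mathbb E\,I^{-1/8}\le C\,\mathbb E|Q|^{-1/4}.\tag{6}$$

**Step 2: isolating a bridge.** Take $F$ from Lemma B.2 and put $K=O\cup\mathrm{fam}(F)$, so that $|K|=o+\delta$.

Fix all tables except $\zeta_v$. The four values of $r$ in $Q$ are affine in $\zeta_v$, which is uniform on a convex set and centered. So $Q$ is a quadratic polynomial of a centered log-concave vector in $\mathbb R^4$, however large the table is. Lemma B.4, with $t=0$ in part (b), gives
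$$\mathbb E_{\zeta_v}|Q|^{-1/4}\le C\,\big|\,Q|_{\zeta_v=0}\,\big|^{-1/4}.$$

Apply this successively to every $v\in K\setminus F$. Afterwards no table of a node in $K$ depends on a variable outside $K$, so the other nodes marginalize out. What remains is the minor $Q_F$ of $\sum_{F_1\subseteq F}T_{F_1}$.

Averaging $Q_F^2$ over some of its tables leaves a nonnegative polynomial of degree at most four in each remaining table. Applying Lemma B.4(a) once per table yields
$$\mathbb E|Q|^{-1/4}\le C^{|K|}\big(\mathbb E\,Q_F^2\big)^{-1/8}.\tag{7}$$

**Step 3: extracting the multilinear part.** Replace each $\zeta_v$, $v\in F$, by $t_v\zeta_v$ with $t_v\in[0,1]$. By Lemma B.4(b), applied one table at a time, this multiplies $\mathbb E\,Q_F^2$ by at most $C^{|F|}$. The coefficient of $\prod_vt_v$ in the resulting polynomial is
$$\Lambda=\sum_{F_1\sqcup F_2=F}\big[T_{F_1}(a,b,s)T_{F_2}(a',b',s)-T_{F_1}(a,b',s)T_{F_2}(a',b,s)\big].$$
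The linear coefficient of a quadratic $g$ is $-3g(0)+4g(1/2)-g(1)$. Using this formula in each $t_v$, and then the triangle inequality in $L^2$, we get
$$\mathbb E\,\Lambda^2\le C^{|F|}\,\mathbb E\,Q_F^2.\tag{8}$$

**Step 4: the multilinear part does not cancel.** Identify the states with $\mathbb Z_k$, and let $\chi(z)=e^{2\pi\sqrt{-1}z/k}$. Expand each $\zeta_v$ in the characters $\chi\big(\sum_{u\in\mathrm{fam}(v)}\omega_{vu}x_u\big)$. By (4), the coefficients are orthogonal, with second absolute moment
$$\tfrac k{k+1}\,k^{-|\mathrm{fam}(v)|}\,\mathbf 1\{\omega_{vv}\ne0\}.$$

Regard $\omega=(\omega_{vu})$ as a matrix with rows $v\in F$ and columns $u\in\mathrm{fam}(F)$, equal to zero where $u\notin\mathrm{fam}(v)$. Let $\gamma(\omega)$ be the factor multiplying the corresponding product of Fourier coefficients in $\Lambda$. Then
$$\mathbb E\,\Lambda^2=\Big(\frac k{k+1}\Big)^{|F|}\operatorname*{avg}_\omega\Big[|\gamma(\omega)|^2\prod_{v\in F}\mathbf 1\{\omega_{vv}\ne0\}\Big].\tag{9}$$
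A split $(F_1,F_2)$ contributes to $\gamma(\omega)$ only if every hidden column sums to zero over both $F_1$ and $F_2$.

Take $\omega$ uniform, and condition on every hidden column having total sum zero. This event has probability $k^{-\delta}$. The columns remain independent, and each is uniform on a finite abelian group.

Fix $v_0\in F$. Let $\Omega$ be the square submatrix with rows $F\setminus\{v_0\}$ and columns given by the tree labels of Lemma B.2. An empty determinant is $1$. Call $\omega$ *good* if:

1. $\omega_{vv}\ne0$ for every $v\in F$;
2. the sums $\alpha$ and $\beta$ of columns $i$ and $j$ are nonzero;
3. $\det\Omega\ne0$ in $\mathbb Z_k$.

We claim that $\omega$ is good with conditional probability at least $4^{-|K|}$. Initially put $e_v-e_{v'}$ in the column labelled by the tree edge $\{v,v'\}$, where the $e_v$ are standard basis vectors. Then $\Omega$ is a reduced incidence matrix of a tree, so $\det\Omega=\pm1$.

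Now reveal the random columns one at a time. As long as the current determinant is nonzero, it is a nonzero homomorphism in the next labelled column. Conditions 1 and 2 also concern nonzero homomorphisms of single columns. For a hidden $v\in F$, this uses the fact that $v$ has a child in $F$.

Each column must therefore avoid at most two proper subgroups. Subgroups of indices $m,m'\ge2$ have an intersection of index at most $mm'$. So both are avoided with probability at least $(1-1/m)(1-1/m')\ge1/4$. This proves the claim.

For good $\omega$, only the two trivial splits contribute. Indeed, for a contributing split, the indicator $z$ of the part not containing $v_0$ satisfies $z^\top\Omega=0$. Multiplying by the adjugate gives $(\det\Omega)z=0$, which forces the zero–one vector $z$ to vanish. Hence
$$|\gamma(\omega)|=|\chi(\alpha a)-\chi(\alpha a')|\,|\chi(\beta b)-\chi(\beta b')|.$$
The square of this expression averages to $4$ over $a,a',b,b'$. By symmetry, $\mathbb E\Lambda^2$ is the same for all $a\ne a'$, $b\ne b'$, and it is zero otherwise. So (9) implies
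$$\mathbb E\,\Lambda^2\ge(2/3)^{|F|}\,4^{-|K|}\,k^{-\delta}.$$
Together with (6), (7) and (8), this proves (2). ∎

### B.4 Proof of Theorem 2

Fix an active query with $\delta\ge1$, and write $N=N_\tau$. Implicit constants may now depend on $G$. The formula for Dirichlet moments shows that, as $k\to\infty$, joint moments of finitely many distinct entries of the $\zeta_v$ converge to those of independent centered unit exponentials.

**Step 1: higher moments.** Let $F_1,\dots,F_m$ be closed, with total cost $n$. Expand $\mathbb E\prod_lT_{F_l}(x^l)$ as $k^{-n}$ times a sum over hidden configurations $y^1,\dots,y^m$, where $y^l$ is defined on $\mathrm{fam}(F_l)\setminus O$. For fixed $m$, the summands are bounded.

A summand vanishes if some value $y^l_u$ is shared by no other copy at $u$. Indeed, $u$ has a child in $F_l$, and copy $l$ then uses a row of that child's table that no other copy uses. So only $O(k^{n/2})$ summands survive.

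In particular, $\mathbb E\,T_F^{2m}=O(k^{-mh(F)})$ for every fixed $m$. By Markov's inequality and a union bound, with probability tending to one,
$$\max_{x_O}|T_F(x_O)|\le k^{-h(F)/2+1/10}\quad\text{for all }F.\tag{10}$$

**Step 2: a conditionally independent approximation.** Let $V_0=\{v:\mathrm{fam}(v)\subseteq O\}$ and $w=\prod_{v\in V_0}k\theta_v$. Then $\nu=k^{-o}w$ is a probability law on the observed variables. Since $\delta\ge1$, no factor of $w$ involves both $a$ and $b$.

We have $r=wR$, where $R=\sum_{F\subseteq V\setminus V_0}T_F$. Define three sub-sums of $R$:

- $R_1$ runs over the sets with $j\notin\mathrm{fam}(F)$;
- $R_2$ runs over the sets with $i\notin\mathrm{fam}(F)$;
- $R_0$ runs over the sets satisfying both conditions.

Every nonempty set here has positive cost. On the event (10), all four sums are therefore $1+O(k^{-2/5})$.

Lemma B.3, with $a'=a$ and $b'=b$, matches the unlinked pairs of $RR_0$ bijectively with those of $R_1R_2$. Consider a linked pair of total cost exactly $\delta$. By (5), its two sets mention disjoint hidden nodes, and their union is a single bridge. Hence one set is empty and the other is the bridge. Each bridge of cost $\delta$ arises once in $RR_0$ and never in $R_1R_2$.

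Put $\Gamma=\sum T_F$, summed over these $N$ bridges. On (10), uniformly in $x_O$,
$$\varepsilon:=\frac{RR_0}{R_1R_2}-1=\Gamma+O(k^{-\delta/2-3/10}),\qquad \Gamma=O(k^{-\delta/2+1/10}).\tag{11}$$
The observed law is $P=\mu(1+\varepsilon)$, where $\mu=\nu R_1R_2/R_0$ is a positive measure of the form $f(a,s)g(b,s)$.

**Step 3: expanding the information.** Subscripts on measures denote marginals. The form of $\mu$ gives $\mu\,\mu_S=\mu_{iS}\,\mu_{jS}$. Therefore
$$I=D_O-D_{iS}-D_{jS}+D_S,\qquad D_A=\sum P_A\log(P_A/\mu_A).$$
Let $\varepsilon_A$ be the conditional mean of $\varepsilon$ given $x_A$ under $\mu$. Taylor expansion gives
$$D_A=1-\sum\mu+\tfrac12\sum\mu_A\varepsilon_A^2+O(\max|\varepsilon|^3).$$
The terms $1-\sum\mu$ cancel in $I$.

Write $\langle\cdot\rangle$ for the mean under $\nu$, and $\Gamma_A$ for the conditional mean of $\Gamma$ given $x_A$ under $\nu$. Using (11) and $\mu/\nu=1+O(k^{-2/5})$, we obtain
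$$2I=\langle\Gamma^2\rangle-\langle\Gamma_{iS}^2\rangle-\langle\Gamma_{jS}^2\rangle+\langle\Gamma_S^2\rangle+O(k^{-\delta-1/5})\tag{12}$$
on (10). The next two steps estimate these terms without conditioning on (10). Note that $w$ and $\Gamma$ are independent, since they use disjoint tables.

**Step 4: the conditional means are negligible.** Let $F$ be a bridge of cost $\delta$, and let $b\ne b'$. In $\mathbb E\,T_F(a,b,s)T_F(a,b',s)$, only equal hidden configurations contribute. By (4), a table involving $j$ then contributes either $0$ or $-1/(k+1)$. This expectation therefore has absolute value at most $k^{-\delta-1}$. Hence
$$\mathbb E\langle\Gamma_{iS}^2\rangle\le Nk^{-\delta}\big(k^{-1}+\mathbb E\langle\nu(b\mid a,s)\rangle\big).$$

Now $\nu(b\mid a,s)=w/(k\operatorname{avg}_bw)$. This is at most $k^{-1/2}$ unless $w>k^{1/4}$ or $\operatorname{avg}_bw<k^{-1/4}$. The first event has expected $\nu$-probability at most $k^{-1/4}\mathbb Ew^2\le2^ok^{-1/4}$. The second has $\nu$-probability at most $k^{-1/4}$.

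Thus $\mathbb E\langle\Gamma_{iS}^2\rangle=o(k^{-\delta})$. The same holds for $\Gamma_{jS}$ by symmetry and for $\Gamma_S$ by Jensen's inequality.

**Step 5: the main term concentrates.** Lemma B.1 gives $\mathbb E\langle\Gamma^2\rangle=(N+o(1))k^{-\delta}$. Also,
$$\mathbb E\langle\Gamma^2\rangle^2=\operatorname*{avg}_{x,x'}\ \mathbb E[w(x)w(x')]\ \mathbb E[\Gamma(x)^2\Gamma(x')^2].$$
By Step 1, pairs $x,x'$ that agree in some coordinate contribute $O(k^{-2\delta-1})$. For the other pairs, (4) gives $\mathbb E[w(x)w(x')]\to1$.

For such a pair, expand as in Step 1, with bridges $F_1,F_2$ at $x$ and $F_3,F_4$ at $x'$. Apart from $O(k^{2\delta-1})$ surviving summands, the values at each hidden node coincide in exact pairs. Such a summand tends to zero unless every table entry in it is used at least twice.

Suppose every entry is used at least twice. For $v\in F_1$, some other copy $l$ uses the same entry of $\zeta_v$. That copy is the partner of copy $1$ at every hidden node of $\mathrm{fam}(v)$. Since $F_1$ is a single cluster, $l$ is the same for all $v\in F_1$. Since $i\in\mathrm{fam}(F_1)$ and $x_i\ne x_i'$, we must have $l=2$.

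By symmetry, $F_1=F_2$, $y^1=y^2$, $F_3=F_4$ and $y^3=y^4$. There are $(N^2+o(1))k^{2\delta}$ such summands, and each tends to one. Hence $\mathbb E\langle\Gamma^2\rangle^2=(N^2+o(1))k^{-2\delta}$.

Chebyshev's inequality gives $k^\delta\langle\Gamma^2\rangle\to N$ in probability. By (12) and Step 4, $k^\delta I\to N/2$ in probability.

Finally, $G$ has finitely many queries. By (3), each active query of depth below $\delta_\infty$, including depth zero, has $k^{\delta_\infty}I_\tau\to\infty$ in probability. Therefore $k^{\delta_\infty}\lambda_\infty\to N(G)/2$ in probability. ∎

### B.5 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* There are at most $p^{q+2}$ queries of order at most $q$. Summing (3) over them proves the first limit, once the constant in the exponent is large enough.

For the second limit, suppose first that $\delta_q\ge\log p$. Apply (1) to a query of order at most $q$ and depth $\delta_q$. Markov's inequality gives
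$$\mathbb P\big(\lambda_q>\rho^{\delta_q/2}\big)\le(2k)^{q+3}\rho^{\delta_q/16}\to0.$$
This suffices because $\delta_q\ge D/2$.

Now suppose that $\delta_q<\log p$. Let $v$ have the largest in-degree $d$, and let $u$ be a parent of $v$. By acyclicity, $(u,v,\emptyset)$ is active in $G_F$ only if $v\in F$. So $d-1\le\delta_q$. As there are no isolated nodes, at least $p/(d+1)\ge\sqrt p$ nodes have a parent, for large $p$.

Reveal the tables in topological order. For each node $v$ with a parent, fix one parent $u$. Given the earlier tables, the $k$ vectors $P_\theta(X_v=\cdot\mid X_u=a)$ are fixed convex combinations of disjoint sets of rows of $\theta_v$. They are therefore independent and log-concave. Each has the uniform law as its mean, and covariance at most the identity.

By the density bound quoted in Appendix B.3, for $0<t\le1$ all of them lie within Euclidean distance $t$ of the uniform law with conditional probability at least $c_kt^{k^2}$. On this event each has relative entropy at most $kt^2$ from the uniform law, so $I(X_u;X_v)\le kt^2$. Taking $t=p^{-1/(4k^2)}$ gives
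$$\mathbb P\big(\lambda_q>kp^{-1/(2k^2)}\big)\le(1-c_kp^{-1/4})^{\sqrt p}\to0.$$
This suffices because $D<2\log p$. ∎

*Proof of Theorem 4.* For (a), sum (3) over at most $p^22^p$ queries, using $\delta_\tau+|S|\le p-2$.

For (b), let $u_0,\dots,u_\ell$ be the induced path. Take $i=u_0$ and $j=u_\ell$, and let $S$ contain every node off the path. An interior node of the path is not a sink of $G$, because the moral neighbours of a sink form a clique. So all sinks are observed, and every hidden node is an ancestor of $O$. By the moralization criterion, the query is active.

Each family meets the path in at most two nodes, and two such nodes are consecutive. Given $X_S=s$, the joint probability matrix of $(X_i,X_j)$ is therefore proportional to a product $A_1\cdots A_\ell$. Up to positive row and column scalings, $A_t$ is the entrywise product of the tables whose families contain both $u_{t-1}$ and $u_t$. There are at most $\Delta+1$ such tables, and different steps use disjoint sets of them.

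For a positive matrix, define
$$\operatorname{diam}A=\max_{a,b,a',b'}\log\frac{A_{ab}A_{a'b'}}{A_{ab'}A_{a'b}}.$$
This is unchanged by row scalings, column scalings and transposition. Birkhoff's theorem [14] states that
$$\operatorname{diam}(AB)\le\tanh\big(\tfrac14\operatorname{diam}A\big)\operatorname{diam}B.$$
By transposition, the roles of $A$ and $B$ on the right can be exchanged.

Call a step *good* if all entries of its tables are at least $\eta$. Choose $\eta=\eta(k,\Delta)>0$ so that each step is good with probability at least $1/2$. The steps are independent. By Hoeffding's inequality, at least $\ell/4$ of them are good with probability at least $1-e^{-\ell/8}$.

A good step has $\operatorname{diam}A_t\le M:=2(\Delta+1)\log(1/\eta)$ for every $s$. On the preceding event,
$$\operatorname{diam}(A_1\cdots A_\ell)\le M\tanh(M/4)^{\ell/4-1}.$$
For any positive joint law $P$, summing the defining inequalities over $a',b'$ gives $P(a,b)\le e^{\operatorname{diam}P}P(a)P(b)$. Its mutual information is thus at most $\operatorname{diam}P$. Averaging over $s$ proves the volume bound.

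Finally, a graph of maximum degree $d$ with no induced path on $t$ vertices has treewidth $O(td)$ [15]. The moral graph has maximum degree at most $\Delta^2$ and contains the skeleton of $G$. This gives the last assertion. ∎

## C Related work

**Genericity of faithfulness.** The null-set theorems are due to Spirtes, Glymour and Scheines [1] for linear Gaussian models and to Meek [2] for categorical ones. Boeken, Forré and Mooij [16] extend typicality to nonparametric classes. These results do not quantify the margin. The rerouting in Lemma B.2 comes from the completeness proofs for d-separation [10, 2].

**Volumes of near-violations.** The closest works are [6, 7, 8]. The first two study neighbourhoods of partial-correlation hypersurfaces by real algebraic geometry. The third studies association parameters in hierarchical log-linear models. Our results concern the conditional dependences of an arbitrary categorical DAG, after marginalizing the variables outside each query. Other recent work weakens the faithfulness assumption itself [17, 18].

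**Decay of information in networks.** Evans and Schulman [19] and Polyanskiy and Wu [20] bound information flow by sums over paths and by percolation probabilities. Those bounds are one-sided, and decay when the channels are noisy enough relative to the branching. The marking argument in Appendix B.2 is also a percolation bound, but averaging over the tables gives decay at every degree. Moment expansions whose exponents solve a combinatorial minimization also appear for random tensor networks [21].
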